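\documentclass{article}
\usepackage[a4paper,textheight=622pt,textwidth=468pt,centering]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Nd}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ums}{u_{\mathrm{ms}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\cut}{cut}
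\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\KL}{KL}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\title{Upscaling Diagonally Dominant Networks to Networks\\
within a Squared Logarithm of the Kolmogorov Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiscale method replaces a large network by a small linear system. In general this system is not a network: its couplings have both signs, and the maximum principle is lost. We show that the network structure can be kept at a small price. Consider the stationary problem on a finite weighted network, directed or undirected, whose matrix is invertible and has nonnegative row and column sums. Let $d_k$ be the error of the best rank-$k$ approximation of its solution operator in a weighted $\ell^2$ norm. For every $\delta\in(0,1]$ there is a network of the same class with at most $(1+\delta)k$ nodes, together with nonnegative restriction and prolongation maps, whose error is at most $C_\delta\log^2(2k)\,d_k$. The constant depends on $\delta$ alone. In particular, it is independent of the number of fine nodes, the geometry, the contrast and the strength of the transport. A factor of order $\log k$ is necessary. For upwind discretizations of convection--diffusion problems with diffusivity at least one and divergence-free velocity, we obtain monotone coarse schemes that are second order accurate up to logarithms. These are existence results: we claim neither sparsity of the coarse network nor a fast algorithm for finding it.
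\end{abstract}

\keywords{spatial network models, upscaling, discrete maximum principle, Kolmogorov width}

\section{Introduction}

Conduction in fiber materials, flow through pores and transport in blood vessels are commonly described by networks. One solves
\[
(L+M)u=f,
\]
where $L$ is a weighted graph Laplacian and $M$ is diagonal and nonnegative. The graph is directed when transport is present. The sign pattern of $L+M$ carries the physics of the model. It makes each coupling a conductance or a flow rate, and it ensures that a nonnegative source produces a nonnegative solution.

Accurate reduced models for undirected networks are available. The localized orthogonal decomposition \cite{MP} was carried over to networks in \cite{Edelvik,HMM}. Zhou, Zhong, Ye and Chung \cite{ZZYC} did the same for the constraint energy minimizing method of \cite{CEL}, with an error bound in terms of a Poincar\'e constant of the subgraphs in place of a mesh size. They point out that algebraic multigrid supplies no explicit upscaled model, and they propose multiscale ideas as a route to an upscaled network model. All of these methods, however, produce Galerkin matrices and basis functions whose signs are not controlled. This leaves the question whether the upscaled model can itself be a network, and how much accuracy this requirement costs.

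The known sign-preserving reductions do not settle the question. Kron reduction \cite{DB} keeps $k$ nodes and eliminates the others. Fornace and Lindsey \cite{FL} developed an approximation theory for the corresponding compression of reversible Markov chains. It includes the time-dependent problem, and its bounds are expressed through the Nystr\"om error of the retained nodes. That error can be far from optimal. On a three-dimensional grid of spacing $h$, setting a smooth function to zero at $k$ nodes costs energy $O(kh)$. The error of Kron reduction therefore stays of order one for $k\le 1/h$, while the best rank-$k$ error is of order $k^{-2/3}$. The estimates for Markov state models in \cite{SNS} are conditional on the quality of a given partition. Those for coarse chains built from random forests \cite{ACGM} involve sums over the whole fine spectrum. In porous media computations, the sign pattern is enforced by modifying the coarse matrix \cite{CK}; see \cite{Droniou} for the obstructions to monotone linear schemes on fixed stencils.

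In this work we answer the question up to one logarithmic factor. Suppose that $L+M$ is invertible and has nonnegative row and column sums. Fix arbitrary positive node weights, and let $d_k$ be the Kolmogorov $k$-width of the solution operator in the corresponding $\ell^2$ norm. No linear method with $k$ unknowns has a smaller worst-case error. Theorem~\ref{thm:main} gives, for $0<\delta\le1$, an upscaled network with at most $(1+\delta)k$ nodes and nonnegative basis functions such that
\begin{equation}\label{eq:intro}
\norm{u-\ums}\le C_\delta\log^2(2k)\,d_k\,\norm{g},\qquad
\norm{u-\ums}_a\le C_\delta\log(2k)\,\sqrt{d_k}\,\norm{g}.
\end{equation}
Here $g$ is the source density and $\norm{\cdot}_a$ is the energy seminorm. Undirected networks are upscaled to undirected networks. Proposition~\ref{prop:lower} shows that the first bound cannot hold with a factor $o(\log k)$.

Two features of \eqref{eq:intro} should be stressed. First, the loss depends only on the size of the \emph{coarse} model. Neither the number of fine nodes nor any ratio of weights appears, even inside a logarithm. Second, no symmetry is needed, and the benchmark $d_k$ is a singular value of the full nonsymmetric solution operator. We assume no spectral gap, degree bound or growth condition. On the other hand, we treat only the stationary problem, the coarse network may be dense, the basis functions may have global support, and the proof gives no efficient algorithm.

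The coarse nodes are modeled on regeneration states of the random walk on the network, as in the splitting technique of Nummelin \cite{Nummelin} and Athreya and Ney \cite{AN}. That technique needs an entrywise lower bound for a transition kernel by a kernel of low rank. On a large expander, a useful bound of this kind appears only after a time that grows with the number of nodes. We therefore require the lower bound only when the kernel acts on the $O(k)$ functions from which the basis is built. These functions depend on the lower bound in turn, and Brouwer's theorem resolves the circularity. What remains is to find sets of nodes from which the walk looks alike to every observer with $O(k)$ possible outcomes. For this we combine several known ideas: the dense model argument \cite{GT,Gowers,RTTV}, an increment argument as in \cite{FK}, the entropy method for random walks \cite{BDKY}, and correlated sampling \cite{KT}. The use of random partitions to localize slow modes, and of the hypercube as an extremal example, comes from the work on higher-order Cheeger inequalities \cite{LOT,LRTV}.

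The rest of the paper is arranged as follows. Section~\ref{sec:model} fixes the model and defines upscaled networks. Section~\ref{sec:construction} constructs the coarse nodes, the basis functions and the coarse matrix. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:application} treats convection--diffusion equations, and Section~\ref{sec:conclusions} concludes.

\section{Spatial network model}\label{sec:model}

Let $\Nd$ be a finite set of nodes and let $V$ be the space of real functions on $\Nd$. Each ordered pair $x\ne y$ has a weight $L_{xy}\ge0$, and each node has a coefficient $M_x\ge0$. We set
\[
((L+M)v)(x)=\sum_{y\ne x}L_{xy}\,(v(x)-v(y))+M_xv(x).
\]
A square matrix is called a \emph{network matrix} if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. We use the standard facts that an invertible network matrix has a nonnegative inverse, and that adding a positive diagonal matrix to a network matrix makes it invertible \cite[Chapter 6]{BP}.

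\begin{assumption}\label{ass}
The matrix $L+M$ is an invertible network matrix.
\end{assumption}

The row sums of $L+M$ are the numbers $M_x$, and its column sums are $M'_x=M_x+\sum_y(L_{xy}-L_{yx})$. For symmetric weights, Assumption~\ref{ass} is the positive definiteness assumed in \cite{ZZYC}. For directed weights, the condition $M'_x\ge0$ holds, for example, if the weights form a flow that is conserved at every node. With $(\cdot,\cdot)$ denoting the Euclidean inner product, we have
\begin{equation}\label{eq:energy}
\norm{v}_a^2:=((L+M)v,v)=\frac12\sum_{x\ne y}L_{xy}(v(x)-v(y))^2+\frac12\sum_x(M_x+M'_x)\,v(x)^2\ge0 .
\end{equation}

Errors are measured with arbitrary node weights $\mu_x>0$. We write
\[
\int v=\sum_x\mu_xv(x),\qquad \mu(X)=\int\one_X,\qquad \ip{v}{w}=\int vw,\qquad \norm{v}^2=\ip{v}{v}.
\]
Operator norms and adjoints refer to $\ip{\cdot}{\cdot}$. A star on a function or a probability vector is only a label. Let $A=\operatorname{diag}(\mu)^{-1}(L+M)$. Given a source $f$ with density $g(x)=f(x)/\mu_x$, the model problem is
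\begin{equation}\label{eq:model}
(L+M)u=f,\qquad\text{or equivalently}\qquad Au=g .
\end{equation}
The Kolmogorov $k$-width of its solution set is the $(k+1)$-st largest singular value of $A^{-1}$,
\[
d_k=\min\{\norm{A^{-1}-G}:\operatorname{rank}G\le k\}.
\]
It can be estimated by a Poincar\'e inequality:
\begin{equation}\label{eq:width}
\text{if }\norm{v}_a^2\ge\lambda\norm{v}^2\text{ on a subspace of codimension at most }k,\text{ then }d_k\le1/\lambda .
\end{equation}
Indeed, $\norm{Av}\ge\lambda\norm{v}$ on that subspace, so $A^{-1}$ has norm at most $1/\lambda$ on its image.

\begin{definition}\label{def:upscaled}
An \emph{upscaled network} with $N$ nodes consists of an invertible $N\times N$ network matrix $A_H$ and nonnegative functions $\psi_i,\psi_i^*\in V$, $1\le i\le N$, with $\sum_i\psi_i\le1$ and $\sum_i\psi_i^*\le1$. Its multiscale solution is
\begin{equation}\label{eq:coarse}
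\ums=\sum_{i=1}^NU_i\psi_i,\qquad\text{where}\qquad (A_HU)_i=(f,\psi_i^*)=\ip{g}{\psi_i^*}.
\end{equation}
We allow $N=0$, in which case $\ums=0$.
\end{definition}

Thus the source is distributed among the coarse nodes, a problem of the original type is solved, and the result is interpolated with nonnegative weights. In particular, $f\ge0$ implies $U\ge0$ and $\ums\ge0$.

\section{Coarse nodes and construction of the multiscale basis functions}\label{sec:construction}

We fix $1\le k<\#\Nd$ and $0<\delta\le1$. The construction has a parameter $0<\eps\le1/4$, which will be chosen in terms of $\delta$ alone.

\subsection{Smoothing operators}

An operator $(Pw)(x)=\sum_yP(x,y)w(y)$ is \emph{doubly substochastic} if $P(x,y)\ge0$, $P\one\le\one$ and $P^*\one\le\one$. Note that $\mu_xP(x,y)=\mu_yP^*(y,x)$. Such an operator is a contraction by Jensen's inequality, and
\begin{equation}\label{eq:dirichlet}
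2\ip{w}{(I-P)w}=\sum_{x,y}\mu_xP(x,y)(w(x)-w(y))^2+\int(\one-P\one)w^2+\int(\one-P^*\one)w^2 .
\end{equation}
Let $\pi$ be an orthogonal projection of rank $k$ with $\norm{(I-\pi)A^{-1}}=d_k$. We set
\begin{equation}\label{eq:parameters}
\ell=\lceil\eps^{-1}\log(2k)\rceil,\qquad r=\lceil\ell^2/\eps^2\rceil,\qquad t=d_k/\eps,\qquad s=rt,
\end{equation}
and define
\begin{gather*}
T=(I+tA)^{-1},\qquad R=(I+sA)^{-1},\qquad S=T^rR,\\
K=\frac{S+S^2}{2},\qquad W=\frac16\Big(\frac1r\sum_{j=1}^rT^j+S\Big)(2I+S).
\end{gather*}
These operators commute with each other and with $A$. Since $A\one\ge0$ and $A^*\one\ge0$, the resolvents $T$ and $R$ are doubly substochastic, and hence so are $S$, $K$ and $W$. We write
\[
E(w)=\ip{w}{(I-S)w}=\ip{w}{(I-S^*)w}.
\]

\begin{lemma}\label{lem:operators}
The following statements hold, and (b) and (c) also hold for $T^*$ and $S^*$.
\begin{enumerate}
\item[(a)] $\norm{Tw}^2\le\ip{w}{Tw}$ for all $w\in V$, and $\norm{(I-\pi)T}\le\eps$.
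\item[(b)] If $0\le w\le1$, then $\abs{Sw-TSw}\le1/r$ at every node.
\item[(c)] $S=Y+Z$, where $\norm{Z}\le\eps^r$ and the Hilbert--Schmidt norm of $Y$ is at most $2\sqrt{rk}$.
\item[(d)] $I-K$ is invertible, $I-K=3sAW$, and $\norm{A^{-1}(I-W)}\le4s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, $\ip{w}{Tw}=\norm{Tw}^2+t\norm{Tw}_a^2\ge\norm{Tw}^2$. Consequently,
\begin{equation}\label{eq:firm}
\norm{w-Tw}^2\le\norm{w}^2-\norm{Tw}^2 .
\end{equation}
Thus $\norm{I-T}\le1$, and (a) follows from $T=t^{-1}A^{-1}(I-T)$.

The resolvent identity $R=r^{-1}T+(1-r^{-1})TR$ gives $S-TS=r^{-1}(T^{r+1}-TS)$, which proves (b).

For (c), let $Z=((I-\pi)T)^rR$. Since $T$ and $(I-\pi)T$ differ by an operator of rank at most $k$, telescoping shows that $Y=S-Z$ has rank at most $rk$. Also $\norm{Y}\le2$. Taking adjoints in these identities gives (b) and (c) for $T^*$ and $S^*$.

If $Kw=w$, then $\norm{w}\le\norm{Tw}$, so $Tw=w$ by \eqref{eq:firm}. Hence $Aw=0$ and $w=0$. Next,
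\[
I-T^j=tA\sum_{i=1}^jT^i,\qquad I-S=sA\Big(\frac1r\sum_{j=1}^rT^j+S\Big),\qquad I-K=\frac12(I-S)(2I+S).
\]
This gives $I-K=3sAW$, as well as $\norm{A^{-1}(I-T^j)}\le s$ for $j\le r$ and $\norm{A^{-1}(I-S)}\le2s$. The operator $W$ is a convex combination of $T^j$, $T^jS$, $S$ and $S^2$. The last bound in (d) now follows from $I-PP'=(I-P)+(I-P')P$ for commuting $P$ and $P'$.
\end{proof}

\subsection{Clusters}

Each coarse node will be attached to a set of fine nodes whose subsets overlap strongly after smoothing. For a nonempty set $C\subset\Nd$, we define the \emph{defect}
\begin{equation}\label{eq:defect}
\defect(C)=\frac1{\mu(C)}\max\Big\{\min_j\int b_j-\int\min_jPb_j\Big\}.
\end{equation}
The maximum is over $P\in\{S,S^*\}$ and over all families of at most $12k$ functions with $0\le b_j\le\one_C$. The quantity $\mu(C)\defect(C)$ is nonnegative and does not increase when $C$ is replaced by a subset. For disjoint sets $X$ and $X'$, we put
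\[
\cut(X,X')=\int\min(S\one_X,S\one_{X'}).
\]

\begin{definition}\label{def:cluster}
A nonempty set $C\subset\Nd$ is a \emph{cluster} if
\begin{enumerate}
\item[(C1)] $\defect(C)\le1/4$;
\item[(C2)] $\cut(X,C\setminus X)\ge\mu(X)/2$ for every $X\subset C$ with $\mu(X)\le\mu(C)/2$;
\item[(C3)] $\tr(\one_C\,\pi\,\one_C)\ge1/(1+\delta)$, where $\one_C$ acts by multiplication.
\end{enumerate}
\end{definition}

Let $C_1,\dots,C_N$ be a maximal family of pairwise disjoint clusters, and let $\Omega=\bigcup_iC_i$. Since $\tr\pi=k$, condition (C3) gives
\begin{equation}\label{eq:count}
N\le(1+\delta)k\le2k .
\end{equation}
The clusters need not cover $\Nd$. Lemma~\ref{lem:cover} will show that there are enough of them.

\subsection{The multiscale basis functions and the coarse matrix}

Put $\theta=10^{-3}$. We look for functions $\alpha_i,\alpha_i^*\in V$, $1\le i\le N$, such that
\begin{equation}\label{eq:alpha}
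0\le\alpha_i\le4S\one_{C_i},\qquad0\le\alpha_i^*\le4S^*\one_{C_i},\qquad\int\alpha_i=\int\alpha_i^*=\mu(C_i).
\end{equation}
Any such functions define the operators
\begin{equation}\label{eq:BD}
Bw=\theta\sum_{i=1}^N\frac{\ip{\alpha_i^*}{w}}{\mu(C_i)}\,\alpha_i,\qquad D=I-K+B .
\end{equation}
One may think of $B$ as the part of a step of $K$ that is routed through the coarse nodes. The operator $K-B$ may have negative entries, so the positivity in the next lemma is not automatic. A \emph{partition of unity} is a family $\chi=(\chi_0,\dots,\chi_N)$ of nonnegative functions with sum $\one$.

\begin{lemma}\label{lem:fixed}
There are functions satisfying \eqref{eq:alpha} and partitions of unity $\chi,\chi^*$ such that
\begin{equation}\label{eq:chi}
D\chi_i=\theta\alpha_i,\qquad D^*\chi_i^*=\theta\alpha_i^*,\qquad1\le i\le N.
\end{equation}
If $L$ is symmetric, one can take $\alpha_i^*=\alpha_i$ and $\chi^*=\chi$.
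\end{lemma}

\begin{proof}
Let $\chi,\chi^*$ be strictly positive partitions of unity. We first construct $\alpha_i,\alpha_i^*$ from them. Fix $i$, and let $w$ be one of the $2N+2$ functions $S\chi_j$, $S^*\chi_j^*$. It is strictly positive because $S$ is nonnegative and invertible. Let $c>0$ be the least number with $\mu(C_i\cap\{w\le c\})\ge\mu(C_i)/2$. This median depends continuously on $w$. Put
\[
b^+_{i,w}=\one_{C_i}\min(1,w/c),\qquad b^-_{i,w}=\one_{C_i}\min(1,c/w).
\]
Each of these functions equals one on at least half of $C_i$, measured by $\mu$. As $w$ varies we obtain $4N+4\le12k$ functions $b$. By (C1), the pointwise minima $\min_bSb$ and $\min_bS^*b$ have integral at least $\mu(C_i)/4$. Let $\alpha_i$ and $\alpha_i^*$ be their multiples with integral $\mu(C_i)$. They depend continuously on $(\chi,\chi^*)$, and $\alpha_i\le4Sb$, $\alpha_i^*\le4S^*b$ for each $b$. In particular, \eqref{eq:alpha} holds.

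For $w=S\chi_j$ we have
\[
\ip{\alpha_i^*}{\chi_j}\le4\ip{b^-_{i,w}}{w}\le4c\,\mu(C_i),\qquad c\,\alpha_i\le4S(c\,b^+_{i,w})\le4S(\one_{C_i}w).
\]
Since the clusters are disjoint, summation over $i$ gives
\[
B\chi_j\le16\theta\,S^2\chi_j\le K\chi_j,\qquad 0\le j\le N.
\]
Therefore the functions
\[
\widetilde\chi_0=(K-B)\chi_0+\one-K\one,\qquad\widetilde\chi_i=(K-B)\chi_i+\theta\alpha_i\quad(1\le i\le N)
\]
are nonnegative. Their sum is $\one$, because $B\one=\theta\sum_i\alpha_i$. The same argument gives $B^*\chi_j^*\le K^*\chi_j^*$, and we define a partition of unity $\widetilde\chi^*$ by the same formulas with $K^*,B^*,\alpha_i^*,\chi^*$.

Now let $0<\eta<1$. Given any pair of partitions of unity, replace each member $\chi_j$ by $(1-\eta)\chi_j+\eta/(N+1)$, do the same for $\chi^*$, and apply the map just constructed. This is a continuous self-map of a compact convex set in a finite-dimensional space. By Brouwer's theorem it has a fixed point. Let $\eta\to0$ along a sequence for which the fixed points and the associated $\alpha_i,\alpha_i^*$ converge. The limits satisfy \eqref{eq:alpha} and \eqref{eq:chi}. If $L$ is symmetric, then $S=S^*$ and $\alpha_i=\alpha_i^*$, and we apply the argument to the invariant subset $\{\chi=\chi^*\}$.
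\end{proof}

With the functions of Lemma~\ref{lem:fixed}, we define for $1\le i,j\le N$
\begin{equation}\label{eq:network}
\psi_i=W\chi_i,\qquad\psi_i^*=W^*\chi_i^*,\qquad(A_H)_{ij}=\frac{\theta}{3s}\Big(\mu(C_i)\,\delta_{ij}-\ip{\alpha_i^*}{\chi_j}\Big),
\end{equation}
where $\delta_{ij}$ is the Kronecker symbol. The functions $\psi_i,\psi_i^*$ meet the requirements of Definition~\ref{def:upscaled}, and the off-diagonal entries of $A_H$ are nonpositive. By \eqref{eq:chi},
\[
\theta\ip{\alpha_i^*}{\chi_j}=\ip{\chi_i^*}{D\chi_j}=\theta\ip{\chi_i^*}{\alpha_j}.
\]
Hence the $i$-th row sum of $A_H$ is $\frac{\theta}{3s}\ip{\alpha_i^*}{\chi_0}\ge0$, and its $j$-th column sum is $\frac{\theta}{3s}\ip{\chi_0^*}{\alpha_j}\ge0$. Thus $A_H$ is a network matrix. If $L$ is symmetric, then $A_H$ is symmetric and $\psi_i^*=\psi_i$. Invertibility is proved with Theorem~\ref{thm:main}.

\section{Analysis}\label{sec:analysis}

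Section~\ref{sec:cover} shows that a slowly varying function cannot avoid the clusters. Section~\ref{sec:convergence} deduces the coercivity of $D$ and the error bounds. Section~\ref{sec:lower} gives lower bounds.

\subsection{The clusters detect every slowly varying function}\label{sec:cover}

In this subsection, $o(1)$ denotes a quantity whose modulus is bounded by a function of $\eps$ alone that tends to zero with $\eps$. The bound is thus uniform in the network, in $\mu$ and in $k$. Since $\log(2k)\le\eps\ell$ and $1/\eps\le2\ell$,
\begin{equation}\label{eq:poly}
\text{every fixed polynomial in $k$, $\ell$ and $1/\eps$ is at most }e^{o(1)\ell}.
\end{equation}
We consider a function $v$ with
\begin{equation}\label{eq:slow}
v\ge0,\qquad\norm{v}=1,\qquad E(v)\le\eps,
\end{equation}
and the probability vector $m(x)=\mu_xv(x)^2$. A statement holds for \emph{most} nodes if it fails on a set of $m$-measure $o(1)$. By \eqref{eq:dirichlet}, for $P\in\{S,S^*\}$,
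\begin{equation}\label{eq:slow1}
\sum_{x,y}\mu_xP(x,y)(v(x)-v(y))^2\le2\eps,\qquad\int(\one-P\one)v^2\le2\eps .
\end{equation}
Factoring $v(x)^2-v(y)^2$ and using the Cauchy--Schwarz inequality, we get the first of the bounds
\begin{equation}\label{eq:slow2}
\int\abs{P(v^2)-v^2}\le2\sqrt{2\eps}+2\eps,\qquad\ip{v}{Tv}\ge\norm{Tv}^2\ge\norm{Sv}^2\ge1-2\eps .
\end{equation}
The second uses Lemma~\ref{lem:operators}(a).

Let $p_y=S(y,\cdot)$, a measure on $\Nd$ of mass at most one. We write $p(\varphi)=\sum_xp(x)\varphi(x)$ for the integral of a function against a measure. A \emph{test partition} is a partition of $\Nd$ into at most $12k$ parts. Given a nonempty family $\F$ of test partitions, an \emph{$\F$-set} is a union of parts of a single member of $\F$, the empty union included. For a probability vector $q$, put
\[
\gap_\F(p_y,q)=\max\{p_y(X)-q(X):X\text{ is an $\F$-set}\}\in[0,1].
\]
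The density of $p_y$ with respect to $m$ cannot be bounded in terms of $k$. The first lemma replaces $p_y$ by a measure of controlled density that the given partitions cannot distinguish from it.

\begin{lemma}\label{lem:dense}
Assume \eqref{eq:slow} and $\#\F\le6k\ell/\eps^2$. For most $y$ there is a probability vector $q\le\eps^{-2\ell}m$ with $\gap_\F(p_y,q)=o(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the collection of all intersections of $\ell$ sets, each of which is a part of some member of $\F$. By \eqref{eq:poly}, $\#\mathcal{A}\le(12k\,\#\F)^\ell\le e^{o(1)\ell^2}$. Write $S=Y+Z$ as in Lemma~\ref{lem:operators}(c), and define
\[
\rho_1(y)=\sum_xS(y,x)\abs{v(x)-v(y)},\qquad\rho_2(y)=\max_{\norm{w}\le1}(Yw)(y),\qquad\rho_3(y)=\sum_{X\in\mathcal{A}}\abs{Z(v\one_X)(y)} .
\]
Then $\norm{\rho_1}^2\le2\eps$ by \eqref{eq:slow1}, and $\norm{\rho_2}$ is the Hilbert--Schmidt norm of $Y$. For small $\eps$ we also have $\norm{\rho_3}\le\eps^r\,\#\mathcal{A}\le e^{-\ell^2}$. The $m$-mean of $(\rho_j/v)^2$ is at most $\norm{\rho_j}^2$. By Markov's inequality, most $y$ satisfy $v(y)>0$ and
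\begin{equation}\label{eq:goodnode}
\frac{\rho_1(y)}{v(y)}\le\eps^{1/4},\qquad\frac{\rho_2(y)}{v(y)}\le\frac{2\sqrt{rk}}{\eps},\qquad\frac{\rho_3(y)}{v(y)}\le\frac{e^{-\ell^2}}{\eps}.
\end{equation}
Fix such a node and put $p'(x)=S(y,x)\min(1,v(x)/v(y))$. The measure $p_y-p'$ is nonnegative and has mass at most $\eps^{1/4}$.

Let $\varphi$ be a convex combination of indicators of $\F$-sets, and let $\sigma=m(\varphi^{2\ell})^{1/(2\ell)}\le1$. An intersection of $\ell$ $\F$-sets is a disjoint union of members of $\mathcal{A}$, and $\varphi^\ell$ is a convex combination of indicators of such intersections. Hence $\abs{Z(v\varphi^\ell)(y)}\le\rho_3(y)$. Since $\norm{v\varphi^\ell}=\sigma^\ell$, Jensen's inequality gives
\[
p'(\varphi)^\ell\le p'(\varphi^\ell)\le\frac{S(v\varphi^\ell)(y)}{v(y)}\le\frac{\rho_2(y)}{v(y)}\,\sigma^\ell+\frac{\rho_3(y)}{v(y)} .
\]
Taking $\ell$-th roots and using \eqref{eq:poly} and \eqref{eq:goodnode}, we find $p_y(\varphi)\le\sigma+o(1)$.

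Let $\mathcal{Q}$ be the set of probability vectors $q\le\eps^{-2\ell}m$. If $\sigma\ge\eps$, then $q=\sigma^{-2\ell}\varphi^{2\ell}m$ belongs to $\mathcal{Q}$, and $q(\varphi)\ge\sigma$ by H\"older's inequality. If $\sigma<\eps$, then $q=m$ satisfies $q(\varphi)\ge\sigma-\eps$. Thus
\[
\max_\varphi\min_{q\in\mathcal{Q}}\big(p_y(\varphi)-q(\varphi)\big)\le o(1).
\]
Both variables range over compact convex sets, and the expression is affine in each. The minimax theorem completes the proof.
\end{proof}

We next choose these substitutes so that they vary slowly with $y$ and serve for all small families of partitions. For probability vectors, let
\[
\Hel(q,q')^2=\sum_x\big(\sqrt{q(x)}-\sqrt{q'(x)}\big)^2,\qquad\KL(q\,|\,q')=\sum_xq(x)\log\frac{q(x)}{q'(x)} .
\]
We recall that $\max_X\abs{q(X)-q'(X)}\le\Hel(q,q')$ and $\Hel(q,q')^2\le\KL(q\,|\,q')$. For a convex combination $\bar q=\sum_j\lambda_jq_j$ of probability vectors supported in the support of $m$, it follows that
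\begin{equation}\label{eq:jensen}
\sum_j\lambda_j\KL(q_j\,|\,m)-\KL(\bar q\,|\,m)=\sum_j\lambda_j\KL(q_j\,|\,\bar q)\ge\sum_j\lambda_j\Hel(q_j,\bar q)^2 .
\end{equation}

\begin{lemma}\label{lem:model}
Assume \eqref{eq:slow}. There are probability vectors $q_y$, $y\in\Nd$, such that
\begin{equation}\label{eq:model1}
\sum_ym(y)\gap_{\F'}(p_y,q_y)=o(1)
\end{equation}
for every nonempty family $\F'$ of at most $2k$ test partitions, and
\begin{equation}\label{eq:model2}
\sum_{y,z}m(y)T(y,z)\min\big(1,\ell\Hel(q_y,q_z)^2\big)=o(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Gamma=\ell/\eps$. For a family $\F$ and a node $y$, consider the convex functional
\[
J_{\F,y}(q)=\KL(q\,|\,m)+\Gamma\gap_\F(p_y,q)
\]
on probability vectors supported in the support of $m$. Let $q_y^\F$ be a minimizer and let $\Phi_\F(y)$ be the minimum. Testing with $q=m$ shows that $0\le\Phi_\F\le\Gamma$. Applying \eqref{eq:jensen} to the midpoint of $q$ and $q_y^\F$, and using the triangle inequality for $\Hel$, we obtain
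\begin{equation}\label{eq:strong}
J_{\F,y}(q)\ge\Phi_\F(y)+\tfrac12\Hel(q,q_y^\F)^2 .
\end{equation}

\paragraph{Step 1: choice of $\F$.}
Start with the family consisting of the trivial partition. As long as the addition of at most $2k$ test partitions can increase $m(\Phi_\F)$ by more than $\eps$, add them. This stops after at most $\Gamma/\eps=\ell/\eps^2$ rounds. Let $\F$ be the final family, and put $q_y=q_y^\F$ and $\Phi=\Phi_\F$.

\paragraph{Step 2: proof of \eqref{eq:model1}.}
The family $\mathcal{G}=\F\cup\F'$ has at most $6k\ell/\eps^2$ members. By Lemma~\ref{lem:dense}, for most $y$,
\[
\gap_{\mathcal{G}}(p_y,q_y^{\mathcal{G}})\le\frac{\Phi_{\mathcal{G}}(y)}{\Gamma}\le\frac{2\ell\log(1/\eps)}{\Gamma}+o(1)=o(1).
\]
By \eqref{eq:strong},
\[
\Phi_{\mathcal{G}}(y)\ge J_{\F,y}(q_y^{\mathcal{G}})\ge\Phi(y)+\tfrac12\Hel(q_y^{\mathcal{G}},q_y)^2 .
\]
The stopping rule therefore bounds the $m$-mean of $\Hel(q_y^{\mathcal{G}},q_y)^2$ by $2\eps$. Since $\gap_{\F'}(p_y,q_y)\le\gap_{\mathcal{G}}(p_y,q_y^{\mathcal{G}})+\Hel(q_y^{\mathcal{G}},q_y)$, we obtain \eqref{eq:model1}.

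\paragraph{Step 3: proof of \eqref{eq:model2}.}
Fix $y$ and use the competitor
\[
\bar q=\sum_zT(y,z)\,q_z+\big(1-(T\one)(y)\big)\,m .
\]
Lemma~\ref{lem:operators}(b) gives $\gap_\F(p_y,\bar q)\le\sum_zT(y,z)\gap_\F(p_z,q_z)+1/r$. Together with \eqref{eq:jensen} and \eqref{eq:strong}, this yields
\[
\Phi(y)+\tfrac12\Hel(\bar q,q_y)^2\le J_{\F,y}(\bar q)\le(T\Phi)(y)+\frac\Gamma r-\sum_zT(y,z)\Hel(q_z,\bar q)^2 .
\]
By the triangle inequality,
\[
\sum_zT(y,z)\Hel(q_y,q_z)^2\le4\Big((T\Phi)(y)-\Phi(y)+\frac\Gamma r\Big).
\]
We integrate this inequality against $S^*(v^2)$, which is nonnegative and has integral at most one. By Lemma~\ref{lem:operators}(b),
\[
\ip{S^*(v^2)}{T\Phi-\Phi}=\ip{v^2}{(TS-S)\Phi}\le\Gamma/r .
\]
Therefore
\[
\sum_{y,z}\mu_y\,S^*(v^2)(y)\,T(y,z)\min\big(1,\ell\Hel(q_y,q_z)^2\big)\le\frac{8\ell\Gamma}{r}\le8\eps .
\]
By \eqref{eq:slow2}, replacing $S^*(v^2)$ with $v^2$ changes the left side by $o(1)$.
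\end{proof}

The last two proofs apply equally to $T^*$ and $S^*$. We denote by $q_y^*$ the probability vectors that they give for the measures $S^*(y,\cdot)$.

\begin{lemma}\label{lem:cover}
If $\eps$ is sufficiently small in terms of $\delta$ alone, then
\[
E(w)+\norm{\one_\Omega w}^2\ge\eps\norm{w}^2\qquad\text{for all }w\in V.
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails for some $w$ with $\norm{w}=1$. Since $S$ is nonnegative, $E(\abs{w})\le E(w)$. Thus $v=\abs{w}$ satisfies \eqref{eq:slow}, and $m(\Omega)\le\eps$. We construct a cluster disjoint from $\Omega$, which contradicts maximality.

\paragraph{Step 1: a random partition.}
Put
\[
\omega(y,z)=\mu_yT(y,z)v(y)v(z),\qquad\Delta(y,z)=\Hel(q_y,q_z)^2+\Hel(q_y^*,q_z^*)^2\le4 .
\]
By \eqref{eq:slow2}, the total mass of $\omega$ lies in $[1-2\eps,1]$. For any function $F(y,z)$ with values in $[0,1]$, the Cauchy--Schwarz inequality bounds $(\sum\omega F)^2$ both by $\sum m(y)T(y,z)F(y,z)$ and by $\sum m(z)T^*(z,y)F(y,z)$. Hence \eqref{eq:model2} and its adjoint version give
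\begin{equation}\label{eq:omega}
\sum_{y,z}\omega(y,z)\min\big(1,\ell\Delta(y,z)\big)=o(1).
\end{equation}

Consider the product measures $Q_y=(q_y\otimes q_y^*)^{\otimes\ell}$ on $\Nd^{2\ell}$. The affinity $\sum\sqrt{qq'}=1-\frac12\Hel(q,q')^2$ is multiplicative under products, so
\[
\Hel(Q_y,Q_z)^2\le\ell\Delta(y,z),\qquad\sum\min(Q_y,Q_z)\le\sum\sqrt{Q_yQ_z}\le e^{-\ell\Delta(y,z)/2}.
\]
Draw independent uniform points $(\zeta^{(n)},\tau^{(n)})$ of $\Nd^{2\ell}\times[0,1]$, and let $\zeta_y$ be the first $\zeta^{(n)}$ with $\tau^{(n)}<Q_y(\zeta^{(n)})$. Then $\zeta_y$ has law $Q_y$. The first point accepted by $y$ or $z$ is accepted by both with probability $\sum\min(Q_y,Q_z)/\sum\max(Q_y,Q_z)$. It follows that
\begin{equation}\label{eq:sampling}
\mathbb{P}(\zeta_y\ne\zeta_z)\le2\sqrt{\min(1,\ell\Delta(y,z))},\qquad\mathbb{P}(\zeta_y=\zeta_z)\le e^{-\ell\Delta(y,z)/2}.
\end{equation}
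Let $\gamma$ be uniform in $[0,1]$. Partition $\{v>0\}$ into \emph{cells} according to the label $(\zeta_y,\lfloor\gamma+\log v(y)\rfloor)$. On a cell, $v$ varies by a factor of at most $e$. Hence the normalized restrictions of $\mu$ and $m$ to a cell agree within a factor $e^2$.

The second components of the labels of $y$ and $z$ differ with probability at most
\[
\abs{\log v(y)-\log v(z)}\le\frac{\abs{v(y)-v(z)}}{\sqrt{v(y)v(z)}} .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:dirichlet} for $T$, and \eqref{eq:slow2}, the $\omega$-sum of the right side is at most $2\sqrt\eps$. With \eqref{eq:omega} and \eqref{eq:sampling}, the pairs in different cells have expected $\omega$-mass $o(1)$.

Call a pair \emph{far} if $\Delta(y,z)>\sqrt\eps$. By \eqref{eq:sampling}, the far pairs in a common cell have expected $(m\otimes m)$-mass at most $(2k)^{-1/(2\sqrt\eps)}=o(1)\,\eps/k$. We can therefore fix a realization such that
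\begin{equation}\label{eq:realization}
\omega(\text{pairs in different cells})+\frac k\eps\,(m\otimes m)(\text{far pairs in a common cell})=o(1).
\end{equation}

\paragraph{Step 2: few cells carry almost all the mass.}
Write $v_C=v\one_C$ and $\varrho(C)=\norm{\pi v_C}/\norm{v_C}\le1$. Lemma~\ref{lem:operators}(a) gives $\ip{v_C}{Tv_C}\le(\varrho(C)+\eps)\,m(C)$. By \eqref{eq:realization}, the left sides sum to $1-o(1)$ over all cells. Thus
\begin{equation}\label{eq:rho}
\sum_Cm(C)\,(1-\varrho(C))=o(1).
\end{equation}
The functions $v_C$ are orthogonal, so $\sum_C\varrho(C)^2\le k$. We \emph{keep} the cells with $\varrho(C)^2\ge1/2$ and $m(C)\ge\eps/k$. There are at most $2k$ of them, and their total $m$-mass is $1-o(1)$.

\paragraph{Step 3: the kept cells have small defect.}
In each kept cell choose $y_C$ minimizing $\sum_{y\in C}m(y)\sqrt{\Delta(y,y_C)}$. This minimum is at most the average over $y_C$ with weights $m(y_C)/m(C)$. Separating the far pairs and using \eqref{eq:realization}, we get
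\begin{equation}\label{eq:centers}
\sum_{C\text{ kept}}\sum_{y\in C}m(y)\sqrt{\Delta(y,y_C)}\le\eps^{1/4}+o(1)=o(1).
\end{equation}
For each kept cell $C$, choose functions $b_j$ that attain the maximum in \eqref{eq:defect} with $P=S^*$ fixed. Divide $\Nd$ into sets $X_j$ such that $S^*b_j$ is the smallest of these smoothed functions on $X_j$. This is a test partition. Let $\F'$ be the family of these partitions, one for each kept cell. For $y\in C$ and any $\F'$-set $X$, passing to the complement of $X$ gives
\[
q_{y_C}(X)-p_y(X)\le\eta(y):=\gap_{\F'}(p_y,q_y)+\big(1-(S\one)(y)\big)+\sqrt{\Delta(y,y_C)} .
\]
Since $0\le b_j\le\one_C$ and $\sum_jq_{y_C}(X_j)=1$, it follows that
\begin{align*}
\int\min_jS^*b_j&=\sum_{y\in C}\mu_y\sum_jb_j(y)\,p_y(X_j)\\
&\ge\sum_jq_{y_C}(X_j)\int b_j-\sum_{y\in C}\mu_y\eta(y)\ \ge\ \min_j\int b_j-e^2\,\frac{\mu(C)}{m(C)}\sum_{y\in C}m(y)\eta(y).
\end{align*}
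By \eqref{eq:model1}, \eqref{eq:slow1} and \eqref{eq:centers}, the sum of $m(y)\eta(y)$ over all kept cells is $o(1)$. The case $P=S$ is treated in the same way with the vectors $q_y^*$. Hence $\sum_{C\text{ kept}}m(C)\defect(C)=o(1)$. We add \eqref{eq:rho} and $m(\Omega)\le\eps$ to this bound and average over the kept cells. This gives one cell $C$ with
\begin{equation}\label{eq:onecell}
\defect(C)+\big(1-\varrho(C)\big)+\frac{m(C\cap\Omega)}{m(C)}=o(1).
\end{equation}

\paragraph{Step 4: pruning.}
The set $C'=C\setminus\Omega$ satisfies $\mu(C')=(1-o(1))\mu(C)$, and hence $\defect(C')=o(1)$. Call $X\subset C'$ \emph{loose} if $\mu(X)\le\frac35\mu(C')$ and $\cut(X,C'\setminus X)\le\mu(X)/2$. For a loose set, \eqref{eq:defect} with the two functions $\one_X$ and $\one_{C'\setminus X}$ gives
\[
\tfrac12\mu(X)\ge\cut(X,C'\setminus X)\ge\tfrac23\mu(X)-\defect(C')\mu(C').
\]
Thus $\mu(X)\le6\defect(C')\mu(C')=o(1)\mu(C')$. The empty set is loose, so there is a maximal loose set $X_0$. Put $C''=C'\setminus X_0$.

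Suppose that $X\subset C''$ violates (C2) for $C''$. Then $X$ is nonempty, and $\mu(X_0\cup X)\le\frac35\mu(C')$ for small $\eps$. The function $\cut$ is monotone and subadditive in each argument, so
\[
\cut(X_0\cup X,C''\setminus X)\le\cut(X_0,C'')+\cut(X,C''\setminus X)\le\tfrac12\mu(X_0\cup X).
\]
This contradicts the maximality of $X_0$. Hence $C''$ satisfies (C2).

The set $C''$ arises from $C$ by removing a fraction $o(1)$ of its mass, for both $\mu$ and $m$. By \eqref{eq:onecell},
\[
\defect(C'')=o(1),\qquad\tr(\one_{C''}\,\pi\,\one_{C''})\ge\varrho(C'')^2=1-o(1).
\]
If $\eps$ is small in terms of $\delta$, then (C1) and (C3) hold as well. So $C''$ is a cluster disjoint from $\Omega$.
\end{proof}

\subsection{Convergence analysis}\label{sec:convergence}

From now on, $\eps=\eps(\delta)$ is fixed so that Lemma~\ref{lem:cover} holds.

\begin{lemma}\label{lem:coercive}
For any functions satisfying \eqref{eq:alpha}, the operator $D$ in \eqref{eq:BD} satisfies
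\[
\ip{w}{Dw}\ge\frac{\theta\eps}{4}\norm{w}^2\qquad\text{for all }w\in V.
\]
\end{lemma}

\begin{proof}
Let $c_i$ be a $\mu$-median of $w$ on $C_i$, and put
\[
E_i(w)=\sum_{x\in\Nd}\sum_{y\in C_i}\mu_xS(x,y)(w(x)-w(y))^2 .
\]
By \eqref{eq:dirichlet}, $\sum_iE_i(w)\le2E(w)$.

\paragraph{Step 1: a Poincar\'e inequality on the clusters.}
We follow the usual proof of Cheeger's inequality. Let $\varphi$ be the positive or the negative part of $w-c_i$, and let $X=\{\varphi^2>\lambda\}$ with $\lambda\ge0$. Then $\mu(X\cap C_i)\le\mu(C_i)/2$, and (C2) gives
\[
\sum_{x\in\Nd}\sum_{y\in C_i}\mu_xS(x,y)\abs{\one_X(x)-\one_X(y)}\ge\cut(X\cap C_i,C_i\setminus X)\ge\tfrac12\mu(X\cap C_i).
\]
Integrate over $\lambda$ and use $\abs{\varphi(x)^2-\varphi(y)^2}\le(\varphi(x)-\varphi(y))^2+2\varphi(y)\abs{\varphi(x)-\varphi(y)}$. Since $\sum_x\mu_xS(x,y)\le\mu_y$, we obtain
\[
\norm{\one_{C_i}\varphi}^2\le2E_i(\varphi)+4\norm{\one_{C_i}\varphi}\sqrt{E_i(\varphi)} .
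\]
Hence $\norm{\one_{C_i}\varphi}^2\le20E_i(\varphi)$. Adding the two parts and summing over $i$ gives
\begin{equation}\label{eq:poincare}
\sum_i\norm{\one_{C_i}(w-c_i)}^2\le40E(w).
\end{equation}

\paragraph{Step 2: a lower bound for $B$.}
Write $\ip{\alpha_i}{w}=\mu(C_i)(c_i+\eta_i)$ and $\ip{\alpha_i^*}{w}=\mu(C_i)(c_i+\eta_i^*)$. By Jensen's inequality and \eqref{eq:alpha},
\[
\mu(C_i)\eta_i^2\le\int\alpha_i(w-c_i)^2\le4\int(S\one_{C_i})(w-c_i)^2\le8E_i(w)+8\norm{\one_{C_i}(w-c_i)}^2 .
\]
Thus $\sum_i\mu(C_i)\eta_i^2\le336E(w)$. The same computation with $S^*$ gives this bound for $\eta_i^*$. We have $2(c+\eta)(c+\eta^*)\ge c^2-\eta^2-(\eta^*)^2$ for all real numbers, and \eqref{eq:poincare} gives $\sum_i\mu(C_i)c_i^2\ge\frac12\norm{\one_\Omega w}^2-40E(w)$. Therefore
\[
\ip{w}{Bw}=\theta\sum_i\mu(C_i)(c_i+\eta_i)(c_i+\eta_i^*)\ge\frac\theta4\norm{\one_\Omega w}^2-356\,\theta E(w).
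\]
Since $S^2$ is a contraction, $\ip{w}{(I-K)w}\ge E(w)/2$. With $\theta=10^{-3}$ we conclude that $\ip{w}{Dw}\ge\frac\theta4\big(E(w)+\norm{\one_\Omega w}^2\big)$. Lemma~\ref{lem:cover} finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Let $L+M$ satisfy Assumption~\ref{ass}, let $\mu$ be any positive node weights, and let $k\ge1$. Then there is an upscaled network with at most $(1+\delta)k$ nodes such that, for every source, the solutions of \eqref{eq:model} and \eqref{eq:coarse} satisfy
\begin{align}
\norm{u-\ums}&\le C_\delta\log^2(2k)\,d_k\,\norm{g},\label{eq:L2}\\
\norm{u-\ums}_a&\le C_\delta\log(2k)\,\sqrt{d_k}\,\norm{g}.\label{eq:H1}
\end{align}
If $L$ is symmetric, then $A_H$ can be taken symmetric, with $\psi_i^*=\psi_i$.
\end{theorem}

\begin{proof}
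If $k\ge\#\Nd$, we take the network itself. Otherwise we use \eqref{eq:network}. The number of nodes is bounded in \eqref{eq:count}, and the sign and symmetry properties were checked after \eqref{eq:network}. By Lemma~\ref{lem:coercive}, $D$ is invertible and $\norm{D^{-1}}\le4/(\theta\eps)$.

By \eqref{eq:chi}, $D^{-1}Bw=\sum_j\chi_j\ip{\alpha_j^*}{w}/\mu(C_j)$. Sylvester's determinant identity gives
\[
\frac{\det(I-K)}{\det D}=\det(I-D^{-1}B)=\det\Big(\delta_{ij}-\frac{\ip{\alpha_i^*}{\chi_j}}{\mu(C_i)}\Big)_{i,j=1}^N .
\]
The left side is nonzero by Lemma~\ref{lem:operators}(d). The last matrix is $A_H$ with rescaled rows, so $A_H$ is invertible.

Using $I-K=D-B$, \eqref{eq:chi} and \eqref{eq:network}, we compute
\[
(I-K)\chi_j=3s\sum_i\frac{(A_H)_{ij}}{\mu(C_i)}\,\alpha_i,\qquad(I-K)D^{-1}Wg=Wg-\sum_i\frac{\ip{g}{\psi_i^*}}{\mu(C_i)}\,\alpha_i .
\]
If $U$ solves \eqref{eq:coarse}, these two identities yield
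\[
(I-K)\Big(\sum_jU_j\chi_j+3sD^{-1}Wg\Big)=3sWg .
\]
Since $I-K=3sAW$, this says that $\ums+3sWD^{-1}Wg=A^{-1}Wg$. Hence
\begin{align*}
u-\ums&=A^{-1}(I-W)g+3sWD^{-1}Wg,\\
A(u-\ums)&=(I-W)g+(I-K)D^{-1}Wg .
\end{align*}
By Lemma~\ref{lem:operators}(d),
\[
\norm{u-\ums}\le\Big(4+\frac{12}{\theta\eps}\Big)s\norm{g},\qquad\norm{A(u-\ums)}\le\Big(2+\frac{8}{\theta\eps}\Big)\norm{g}.
\]
By \eqref{eq:parameters}, $s\le C\eps^{-5}\log^2(2k)\,d_k$ with an absolute constant $C$. This proves \eqref{eq:L2}. The bound \eqref{eq:H1} follows from $\norm{w}_a^2=\ip{Aw}{w}\le\norm{Aw}\norm{w}$.
\end{proof}

\begin{remark}
In the setting and notation of \cite{ZZYC}, take $\mu_x=\frac12\sum_yL_{xy}+M_x$ and let $k$ be the dimension of the auxiliary space. The local spectral problems give $\norm{v}^2\le C_{\mathrm{po}}^2\Lambda^{-1}\norm{v}_a^2$ on the kernel of the auxiliary projection. By \eqref{eq:width} and \eqref{eq:H1},
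\[
\norm{u-\ums}_a\le C_\delta\log(2k)\,C_{\mathrm{po}}\,\Lambda^{-1/2}\norm{g}.
\]
Up to the factor $\log(2k)$, the $O(C_{\mathrm{po}})$ rate of \cite{ZZYC} is therefore attained by a coarse model of the same form $L+M$ as the fine one.
\end{remark}

\subsection{On the logarithmic loss and the choice of coarse variables}\label{sec:lower}

A logarithmic loss cannot be avoided, even for undirected networks and with many more coarse nodes.

\begin{proposition}\label{prop:lower}
For every $k\ge3$ there is an undirected network with equal edge weights and equal node weights, and with $d_k>0$, for which every upscaled network with at most $k^2$ nodes satisfies
\[
\max_{\norm{g}=1}\norm{u-\ums}\ge\frac{\log k}{40}\,d_k .
\]
\end{proposition}

\begin{proof}
Let $n=\lceil200\log k\rceil$ and $\Nd=\{-1,1\}^n$. Put $\mu_x=M_x=2^{-n}$, and put $L_{xy}=2^{-n-1}$ on the edges of the hypercube. The monomial $\prod_{j\in J}x_j$ is an eigenfunction of $A$ with eigenvalue $1+\#J$. The number of sets $J$ with $\#J\le n/2000$ is at most $(2000e)^{n/2000}\le k$. Hence $d_k\le2000/n\le10/\log k$, and it suffices to show that the error exceeds $1/4$.

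The solution operator of an upscaled network has the form $Gg=\sum_{i=1}^N\ip{g}{\varphi_i}\psi_i$, where $\psi_i\ge0$ and $\varphi_i=\sum_j(A_H^{-1})_{ij}\psi_j^*\ge0$. Suppose that $\norm{A^{-1}-G}\le1/4$. Then $N\ge1$, $\norm{G\one}\le5/4$, and $\ip{x_j}{Gx_j}\ge1/4$ for each coordinate $x_j$. Since $\varphi_i\ge0$, we can write $\int x\varphi_i=\sqrt n\,(\int\varphi_i)\,z_i$ with vectors $z_i\in\mathbb{R}^n$ of Euclidean norm at most one. Then
\[
\frac n4\le\sum_j\ip{x_j}{Gx_j}=\sqrt n\sum_i\Big(\int\varphi_i\Big)\int(z_i\cdot x)\,\psi_i\le\sqrt n\int(G\one)\max_i\abs{z_i\cdot x}.
\]
Hoeffding's inequality gives $\mu(\{\max_i\abs{z_i\cdot x}^2>\lambda\})\le2Ne^{-\lambda/2}$. Hence $\int\max_i\abs{z_i\cdot x}^2\le2+2\log(2N)$. By the Cauchy--Schwarz inequality, $n\le50(1+\log(2N))$. For $N\le k^2$ and $k\ge3$ the right side is less than $200\log k$, a contradiction.
\end{proof}

\begin{remark}
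The coarse variables cannot be prescribed to be averages over given subgraphs. Take a path with nodes $1,\dots,5$ and unit edge weights. Let $M_x=1$, $\mu_x=\xi^8$ at the two ends, and let $M_x=\xi$, $\mu_x=1$ at the other nodes. Consider the subgraphs $\Nd_1=\{1\}$, $\Nd_2=\{2,3,4\}$ and $\Nd_3=\{5\}$. A function with zero average on each of them satisfies $\norm{v}_a^2\ge\xi\norm{v}^2$, so $d_3\le1/\xi$. Let $\bar G_{ij}$ be the average of the entries of $(L+M)^{-1}$ over $\Nd_i\times\Nd_j$. As $\xi\to\infty$,
\[
\bar G_{12}=\bar G_{23}\sim\frac1{6\xi},\qquad\bar G_{13}\sim\frac1{4\xi^3},\qquad\bar G_{22}\sim\frac1{3\xi}.
\]
Suppose that an invertible $3\times3$ network matrix with inverse $G$ maps the total sources in the subgraphs to the averages of $u$, with error at most $\frac\xi4\norm{g}$ as piecewise constant functions. Then $\abs{G_{ij}-\bar G_{ij}}\le\frac\xi4(\mu(\Nd_i)\mu(\Nd_j))^{-1/2}$. It follows that $\xi^2G_{12}G_{23}\to1/36$, while $\limsup\xi^2G_{13}G_{22}\le1/48$. But the $(1,3)$ entry of $G^{-1}$ is $(G_{12}G_{23}-G_{13}G_{22})/\det G$, and $\det G>0$. For large $\xi$ this entry is positive, which is impossible. So this choice of variables loses a factor of at least $\xi^2/4$ against $d_3$.
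\end{remark}

\section{An application to finite volume discretization of convection--diffusion PDEs}\label{sec:application}

Consider the problem
\[
-\operatorname{div}(\kappa\nabla u)+b\cdot\nabla u=g\quad\text{in }(0,1)^d,\qquad u=0\quad\text{on the boundary},
\]
with a scalar coefficient $\kappa\ge1$ and $\operatorname{div}b=0$. Let $\Nd$ be the set of interior points of a uniform grid of spacing $h$, and let $\mu_x=h^d$, so that $\norm{\cdot}$ is the discrete $L^2$ norm. For neighboring grid points $x\sim y$, let $\kappa_{xy}=\kappa_{yx}\ge1$ be the diffusivity and let $b_{xy}=-b_{yx}$ be the flux from $x$ to $y$. We assume that $\sum_{y\sim x}b_{xy}=0$ for each $x\in\Nd$. The upwind scheme is
\begin{equation}\label{eq:upwind}
\sum_{y\sim x}\big(h^{d-2}\kappa_{xy}+\max(b_{yx},0)\big)\big(u(x)-u(y)\big)=h^dg(x),\qquad x\in\Nd,
\end{equation}
where $u=0$ at boundary points.

\begin{corollary}\label{cor:pde}
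Let $1/H$ be a positive integer. The scheme \eqref{eq:upwind} has an upscaled network with at most $2H^{-d}$ nodes such that, for every $g$,
\[
\norm{u-\ums}\le CH^2\log^2(2H^{-d})\,\norm{g},\qquad\norm{u-\ums}_a\le CH\log(2H^{-d})\,\norm{g}.
\]
The constant $C$ is absolute. In particular, it does not depend on $h$, $\kappa$ or $b$.
\end{corollary}

\begin{proof}
The diffusive part of \eqref{eq:upwind} is a symmetric network matrix. The convective part has nonpositive off-diagonal entries and nonnegative row sums. Its diagonal entry at $x$ is the total inflow to $x$, which equals the total outflow. The remaining entries of column $x$ add up to minus the outflow to interior points. Hence the convective part is also a network matrix, and its quadratic form is nonnegative by \eqref{eq:energy}.

It follows that $\norm{v}_a^2\ge\ip{-\Delta_hv}{v}$, where $\Delta_h$ is the standard discrete Dirichlet Laplacian. In particular, Assumption~\ref{ass} holds. The eigenvalues of $-\Delta_h$ are
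\[
\sum_{i=1}^d\frac{2-2\cos(\pi j_ih)}{h^2}\ge4\sum_{i=1}^dj_i^2,\qquad1\le j_i<1/h .
\]
At most $k=H^{-d}$ of them are smaller than $4H^{-2}$. By \eqref{eq:width}, $d_k\le H^2/4$. We apply Theorem~\ref{thm:main} with $\delta=1$.
\end{proof}

The coarse scheme in Corollary~\ref{cor:pde} is linear and monotone. Up to the logarithm it is second order accurate in $L^2$ for all $L^2$ sources, uniformly in the contrast and the P\'eclet number. The bound persists as the fine grid is refined, because Theorem~\ref{thm:main} does not involve the number of fine nodes.

\section{Conclusions}\label{sec:conclusions}

For the stationary problem, the class of invertible network matrices with nonnegative row and column sums is closed under upscaling at nearly optimal accuracy. The error of the best linear model with $k$ unknowns is attained, up to a factor $C_\delta\log^2(2k)$, by a network with at most $(1+\delta)k$ nodes and nonnegative transfer maps. This holds for directed and undirected networks, uniformly in their size and contrast, and a factor of order $\log k$ is necessary. We have not determined whether the sharp loss is $\log k$, $\log^2k$ or something in between. It also remains to find such networks efficiently, and to decide when they can be chosen sparse.

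\begin{thebibliography}{99}

\bibitem{AN} K.~B. Athreya and P. Ney, \emph{A new approach to the limit theory of recurrent Markov chains}, Trans. Amer. Math. Soc., 245 (1978), pp.~493--501.

\bibitem{ACGM} L. Avena, F. Castell, A. Gaudilli\`ere, and C. M\'elot, \emph{Approximate and exact solutions of intertwining equations through random spanning forests}, arXiv:1702.05992.

\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, \emph{Disorder, entropy and harmonic functions}, Ann. Probab., 43 (2015), pp.~2332--2373.

\bibitem{BP} A. Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{CK} O. Chaabi and M. Al Kobaisi, \emph{Algorithmic monotone multiscale finite volume methods for porous media flow}, arXiv:2308.06579.

\bibitem{CEL} E.~T. Chung, Y. Efendiev, and W.~T. Leung, \emph{Constraint energy minimizing generalized multiscale finite element method}, Comput. Methods Appl. Mech. Engrg., 339 (2018), pp.~298--319.

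\bibitem{DB} F. D\"orfler and F. Bullo, \emph{Kron reduction of graphs with applications to electrical networks}, IEEE Trans. Circuits Syst. I, 60 (2013), pp.~150--163.

\bibitem{Droniou} J. Droniou, \emph{Finite volume schemes for diffusion equations: introduction to and review of modern methods}, Math. Models Methods Appl. Sci., 24 (2014), pp.~1575--1619.

\bibitem{Edelvik} F. Edelvik, M. G\"ortz, F. Hellman, G. Kettil, and A. M{\aa}lqvist, \emph{Numerical homogenization of spatial network models}, Comput. Methods Appl. Mech. Engrg., 418 (2024), 116593.

\bibitem{FL} M. Fornace and M. Lindsey, \emph{An approximation theory for Markov chain compression}, arXiv:2506.22918.

\bibitem{FK} A. Frieze and R. Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999), pp.~175--220.

\bibitem{Gowers} W.~T. Gowers, \emph{Decompositions, approximate structure, transference, and the Hahn--Banach theorem}, Bull. Lond. Math. Soc., 42 (2010), pp.~573--606.

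\bibitem{GT} B. Green and T. Tao, \emph{The primes contain arbitrarily long arithmetic progressions}, Ann. of Math., 167 (2008), pp.~481--547.

\bibitem{HMM} M. Hauck, R. Maier, and A. M{\aa}lqvist, \emph{An algebraic multiscale method for spatial network models}, arXiv:2312.09752.

\bibitem{KT} J. Kleinberg and \'E. Tardos, \emph{Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields}, J. ACM, 49 (2002), pp.~616--639.

\bibitem{LOT} J.~R. Lee, S. Oveis Gharan, and L. Trevisan, \emph{Multiway spectral partitioning and higher-order Cheeger inequalities}, J. ACM, 61 (2014), Art.~37.

\bibitem{LRTV} A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, \emph{Many sparse cuts via higher eigenvalues}, in Proc. 44th ACM Symposium on Theory of Computing, 2012, pp.~1131--1140.

\bibitem{MP} A. M{\aa}lqvist and D. Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp., 83 (2014), pp.~2583--2603.

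\bibitem{Nummelin} E. Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete, 43 (1978), pp.~309--318.

\bibitem{RTTV} O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, \emph{Dense subsets of pseudorandom sets}, in Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008, pp.~76--85.

\bibitem{SNS} M. Sarich, F. No\'e, and C. Sch\"utte, \emph{On the approximation quality of Markov state models}, Multiscale Model. Simul., 8 (2010), pp.~1154--1177.

\bibitem{ZZYC} Y. Zhou, X. Zhong, C. Ye, and E.~T. Chung, \emph{Efficient multiscale methods for highly heterogeneous spatial network models}, arXiv:2605.09280.

\end{thebibliography}
\end{document}
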